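\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Three Layers Are Necessary and Sufficient\\ for Memorization by Prompt Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Chauhan, Wang and Hsieh showed that some datasets cannot be memorized by a one-layer transformer under any soft prompt. They left open whether this persists with more layers, and they asked how prompt tuning compares with LoRA in parameter efficiency. We answer both questions for multi-head transformers in their model. The limitation persists at depth two, for all weights: there are $n$ short inputs on which prompts of any length control only $O(d\log n)$ of the $nd$ output coordinates. It disappears at depth three. With high probability, a frozen random transformer with three or more layers and sufficiently many heads, each of sufficient size, memorizes \emph{every} non-degenerate dataset \emph{exactly}, even one chosen after seeing the weights. With $h$ heads, $n$ examples take $\frac{h}{h-1}n$ prompt tokens plus a number independent of the dataset. As $n$ grows, no tuning method, including LoRA, can improve on this parameter count by more than the factor $\frac{h}{h-1}$.
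\end{abstract}

\section{Introduction}

Prompt tuning adapts a frozen transformer by learning vectors that are placed before the input \citep{lester,li}. It competes with methods that change the weights, such as LoRA \citep{lora}. The comparison seems unequal. A weight update can be inserted in any layer, while a prompt enters only at the bottom and must act through attention heads that it did not choose.

\citet{wang} turned this intuition into a theorem. For one layer, they built two examples with a shared last token that no prompt memorizes. They also showed that $n$ examples can require $n$ prompt tokens, while LoRA fits them with $O(nd)$ parameters in dimension $d$. Two questions remained. Do unmemorizable datasets exist for multi-layer transformers? When memorization is possible, does a prompt need many more parameters than a weight update? They name the first as a main open problem and pose the comparison with LoRA in their introduction.

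We show that the answers change between depth two and depth three. At depth two, the low rank of the heads lets us hide the differences between inputs from the whole first layer, whatever the prompt. At depth three, a prompt can take over the heads of a random network one by one. It uses two layers to reduce the input to a single number, and the last layer to look up the label.

Our contributions are as follows:
\begin{itemize}
\item A frozen random transformer of depth at least three, with enough heads of sufficient size, exactly memorizes all admissible datasets with $\frac{h}{h-1}n+O(1)$ prompt tokens (Theorem~\ref{thm:three}).
\item Every two-layer multi-head transformer has a dataset that no prompt memorizes, even approximately. Eight examples suffice when heads have size at least two (Theorem~\ref{thm:two}).
\item The parameter count in Theorem~\ref{thm:three} is asymptotically optimal among tuning methods, up to the factor $\frac{h}{h-1}$ (Proposition~\ref{prop:count}).
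\item The threshold is the same under a causal mask when the attention output weights are small (Corollary~\ref{cor:causal}). Some hypothesis on the network is needed at every depth (Proposition~\ref{prop:monotone}).
\end{itemize}

\section{Related Work}

\paragraph{Limitations of Prompt Tuning}
\citet{meyer} extend the impossibility theorem of \citet{wang} to several heads and to approximate memorization, still for one layer. They also bound the capacity of deeper networks when token norms are bounded. \citet{petrovwhen} show that a prefix preserves relative attention over the input within a layer. Theorem~\ref{thm:two} treats two layers with no bound on prompt length, norm or precision. The multi-layer lower bounds of \citet{chen} require finite precision and a causal mask.

\paragraph{Universality of Prompt Tuning}
\citet{wang}, \citet{petrovuniv}, \citet{hu} and \citet{nakada} obtain universal approximation with weights designed for the purpose. The memorization construction of \citet{hu} uses exponentially long prompts. Closest to Theorem~\ref{thm:three} is the work of \citet{hsulai}, who prompt random attention to approximate functions of a single query token. Our labels may depend on the whole input sequence, which is the source of the shared-token obstruction. We also fit all $d$ output coordinates exactly, at the least possible depth.

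\paragraph{Memorization Capacity of Transformers}
\citet{kim}, \citet{mahdavi} and \citet{kajitsuka} study memorization with trainable weights. \citet{marcotte} interpolate with frozen random attention blocks by choosing their order, signs and durations. In our setting only the prompt depends on the data.

\paragraph{Origins of the Techniques}
The signed grids in Theorem~\ref{thm:two} are a classical obstruction to interpolation by ridge functions \citep{braess}. \citet{kozachinskiy} treats partial attention sums as free parameters to prove lower bounds for one layer. Lookup by sharply peaked attention appears in \citet{petrovuniv}, and fixed-point arguments for surjectivity of transformer blocks appear in \citet{jiang}. Our control tokens are engineered versions of attention sinks \citep{xiao}.

\section{Transformers and Prompt Tuning}

\subsection{Preliminaries}
We use the architecture of \citet{wang}, which has no layer normalization. Tokens are vectors in $\R^d$ and already include any positional encoding. A sum over $x'\in X$ runs over the columns of $X$, with multiplicity. Norms are Euclidean or spectral, and $A^+$ is the pseudoinverse of $A$.

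\begin{definition}[Transformer Layer]
A layer has $h$ heads of size $s$, with $hs=d$, and an MLP with $r\ge1$ neurons. Head $i$ has matrices $Q_i,K_i,V_i\in\R^{s\times d}$ and $O_i\in\R^{d\times s}$. Put
\begin{align}
\Att(x,X)&=\sum_{i=1}^h O_i\,
\frac{\sum_{x'\in X}\exp\ip{Q_ix}{K_ix'}\,V_ix'}{\sum_{x'\in X}\exp\ip{Q_ix}{K_ix'}},\label{eq:att}\\
M(x)&=x+W_2\ReLU(W_1x+b_1)+b_2.\nonumber
\end{align}
The layer replaces each token $x$ of $X$ by $M(x+\Att(x,X))$.
\end{definition}

A transformer $g$ is a composition of $L$ layers. The weights of layer $\ell$ carry the superscript $\ell$, and its MLP is $M_\ell$. Attention is unmasked unless stated otherwise. If $\|W_1\|\|W_2\|<1$, then $M$ is the identity plus a contraction, so it is a homeomorphism of $\R^d$.

\paragraph{Prompt Tuning}
For a prompt $P\in\R^{d\times m_p}$, let $g_P(X)$ be the last column of $g([P,X])$. The prompt \emph{memorizes} inputs $X_1,\dots,X_n$ with labels $y_1,\dots,y_n\in\R^d$ if $g_P(X_a)=y_a$ for all $a$. An unmasked transformer is permutation equivariant. Supervising all $m$ positions of a sequence therefore amounts to $m$ examples of this form.

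\begin{definition}[Admissible Inputs]\label{def:adm}
Inputs $X_1,\dots,X_n$, of any lengths, are admissible if
\begin{itemize}
\item[(i)] no two have both the same last token and the same multiset of tokens;
\item[(ii)] $Q_i^1x\ne0$ for every input token $x$ and every head $i$.
\end{itemize}
\end{definition}

Two inputs violating (i) have equal outputs under all weights and prompts. For nonzero query matrices, (ii) excludes only a finite union of proper subspaces. Inputs may share tokens and may be arbitrarily close.

\section{Universal Memorization with Three Layers}\label{sec:three}

\begin{assumption}[Random Frozen Weights]\label{asp:random}
The entries of all $Q_i^\ell,K_i^\ell,V_i^\ell,O_i^\ell$ are independent $N(0,1/d)$ variables. The matrices $W_1^\ell$ and all biases are arbitrary and fixed. The entries of $W_2^\ell$ are $N(0,\sigma_\ell^2)$, independent of each other and of the rest, with $\sigma_\ell\|W_1^\ell\|(2\sqrt d+\sqrt r)\le1$.
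\end{assumption}

The last inequality gives $\|W_1^\ell\|\|W_2^\ell\|<1$ with high probability. \citet{wang} use the same condition to prove their limitations.

\begin{theorem}\label{thm:three}
For every $L\ge3$ there is a constant $C=C(L)$ with the following property. Let $h\ge C$ and $s\ge3h$, and draw an $L$-layer transformer $g$ as in Assumption~\ref{asp:random}. With probability at least $1-Ch^2\exp(-s)$, simultaneously for all $n$, all admissible inputs $X_1,\dots,X_n$ and all labels $y_1,\dots,y_n\in\R^d$, there is a prompt of length
\[
m_p\le n+\Big\lceil\frac{n}{h-1}\Big\rceil+d\exp(Cs/h)
\]
such that $g_P(X_a)=y_a$ for every $a$.
\end{theorem}

The last term does not depend on the dataset, and it is $O(d)$ when $s=O(h)$ and $L$ is fixed. The input lengths do not enter the bound. We describe the three parts of the construction here. The complete proof is in Appendix~\ref{app:main}.

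\paragraph{Taking Control of the Heads}
A prompt token is seen by every head, so a token intended for one head may disturb all the others. We use very large \emph{control tokens}. The keys of those assigned to a head surround the origin and dominate all other keys in that head. The head then returns values that we have chosen.

We treat head $1$ of layer $2$ differently. It is the \emph{reading head}, with matrices $Q_*,K_*,V_*,O_*$. Let $\HH$ be the set of all other heads in layers $1,\dots,L-1$, and let $\ell(H)$ be the layer of $H$. Fix a unit vector $e\in\R^d$. For $H\in\HH$ and states $p^1,\dots,p^L$ entering the successive layers, let $\Gamma_H(p^1,\dots,p^L)$ list
\begin{itemize}
\item[(a)] the key $K_Hp^{\ell(H)}$ and the value $V_Hp^{\ell(H)}$;
\item[(b)] the vectors $Q_*p^2$, $K_*p^2$ and $V_*p^2$;
\item[(c)] the first coordinate of $Q_{H'}p^{\ell(H')}$, for each $H'\in\HH$;
\item[(d)] the number $\ip{Q_i^Le}{K_i^Lp^L}/\|Q_i^Le\|$, for each $i\le h$.
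\end{itemize}
There are at most $5s+hL\le u:=(5+L)s$ coordinates. Define the matrix $G_H$ by $G_Hp=\Gamma_H(p,\dots,p)$, and let $U_H$ be its row space. Let $M_\ell^\circ$ be $M_\ell$ with its biases removed, and put
\[
\Phi_1=\mathrm{id},\qquad \Phi_{\ell+1}=M_\ell^\circ\circ\Phi_\ell,\qquad
\eta=2^{L+2}\sqrt{u/d}=2^{L+2}\sqrt{(5+L)/h}.
\]
The maps $\Phi_\ell$ are piecewise linear and positively homogeneous. We take $h$ large enough that $\eta\le1/6$.

\begin{lemma}\label{lem:random}
With probability at least $1-Ch^2\exp(-s)$, we have $\|W_1^\ell\|\|W_2^\ell\|<1$ for all $\ell$, and the following holds for all $H\in\HH$. The matrix $G_H$ has full row rank, $\|G_H^+\|\le4/3$, and for all $p\in U_H$ and $H'\in\HH\setminus\{H\}$,
\[
\|\Gamma_H(\Phi_1p,\dots,\Phi_Lp)-G_Hp\|\le\eta\|p\|,
\qquad
\|K_{H'}\Phi_{\ell(H')}p\|\le\eta\|p\|.
\]
\end{lemma}

The first inequality lets us prescribe (a)--(d) exactly by a fixed-point argument. The second keeps the token's keys small in the other controlled heads.

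\paragraph{Reading the Input into One Number}
Once controlled, the first layer applies a tokenwise map with a few free parameters. The reading head then computes its softmax denominator over the transformed input. This denominator identifies the example.

\begin{lemma}\label{lem:finger}
Suppose the stack of $Q_1^1,\dots,Q_h^1$ is invertible and the stack of $Q_*,K_*$ has full row rank. Let $J\in\R^{d\times d}$ satisfy $Q_*JO_i^1\ne0$ and $K_*JO_i^1\ne0$ for all $i$. For $z_0\in\R^d$ and $v_i,\omega_i\in\R^s$, define
\begin{align*}
z(x)&=z_0+J\Big(x+\sum_iO_i^1v_i\tanh\ip{\omega_i}{Q_i^1x}\Big),\\
Z(x,X)&=\sum_{x'\in X}\exp\ip{Q_*z(x)}{K_*z(x')}.
\end{align*}
Let $X_1,\dots,X_n$ be admissible, with last tokens $x_1,\dots,x_n$. For almost every choice of $(z_0,v,\omega)$, the numbers $Z(x_a,X_a)$ are distinct.
\end{lemma}

A prompt token with key zero receives weight $1/(1+Z)$ in the reading head. Giving it a large value amplifies the differences between examples.

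\paragraph{Storing the Labels}
After amplification, the examples lie near distinct rays in one plane. Two linear conditions on a key then suffice to make a last-layer head select a given token for a given example. A \emph{memory token} spends $2h$ of its $d$ coordinates on these conditions and $(h-1)s$ on values. The remaining coordinates keep it out of the way of the reading head. Each example needs $h$ values and each token supplies $h-1$, which gives the factor $\frac h{h-1}$.

\section{Limitations of Prompt Tuning: Two-Layer Transformers}

\subsection{Datasets That No Prompt Memorizes}
The next theorem makes no assumption on the weights.

\begin{theorem}\label{thm:two}
Let $g$ be any two-layer transformer with $h\ge2$, with or without a causal mask. Let $t\ge1$, $n=2^t$ and $D=d+(t+1)(d+h)$. There are $n$ inputs of length $8t+1$, with a common last token and distinct multisets of tokens, for which the following hold.
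\begin{enumerate}
\item As $P$ ranges over prompts of all lengths, the tuples $(g_P(X_a))_{a\le n}\in\R^{nd}$ lie in a closed semialgebraic set of dimension at most $D$.
\item Fix an affine binary classifier on the output and draw uniformly random binary labels. With probability at least $1-(C_0hnr)^{-2D}$, every prompt has training accuracy at most
\[
\frac12+\sqrt{\frac{2D\log(C_0hnr)}{n}},
\]
where $C_0$ is an absolute constant.
\end{enumerate}
The inputs can be taken admissible whenever all $Q_i^1$ are nonzero.
\end{theorem}

If $s\ge2$ and $t=3$, then $D\le7d<8d$. So for almost every labeling of eight inputs, the training error is bounded away from zero over all prompts. Part 2 shows that accuracy is close to chance once $n$ exceeds $d$ by a sufficiently large polylogarithmic factor.

Each input consists of $t$ blocks, and each block has two versions that no first-layer head can tell apart. The second layer therefore receives a sum of $t$ separate contributions. A prompt can change these contributions, but it cannot make them interact. Appendix~\ref{app:two} gives the proof.

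\subsection{Comparison with Weight Tuning}
A standard dimension count gives the lower bound that matches Theorem~\ref{thm:three}.

\begin{proposition}\label{prop:count}
Fix any transformer and any $n$ inputs. Suppose a tuning method has fewer than $nd$ real parameters, and the outputs are locally Lipschitz in them. Then the label tuples it can memorize have Lebesgue measure zero.
\end{proposition}
\begin{proof}
A locally Lipschitz image of $\R^k$ has Hausdorff dimension at most $k$.
\end{proof}

This applies to prompts, prefixes, LoRA and full fine-tuning. In particular, almost all labels need $m_p\ge n$. Theorem~\ref{thm:three} uses $\frac h{h-1}nd+O(1)$ parameters, where the constant depends only on the architecture. For comparison, the LoRA construction of \citet[Lemma~5]{wang} uses about $4nd$ parameters and needs at least $n$ MLP neurons. Once $nd$ exceeds the number of weights, even full fine-tuning fails on almost all labels, while prompt tuning still succeeds.

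\section{Extension to Other Settings}

\paragraph{Causal Attention}
Theorem~\ref{thm:two} already covers decoders. The positive result carries over when attention makes small updates to the residual stream.

\begin{corollary}\label{cor:causal}
There is $\delta_0=\delta_0(h,L)>0$ such that Theorem~\ref{thm:three} also holds with a causal mask if all matrices $O_i^\ell$ are multiplied by a fixed $\delta\in(0,\delta_0]$.
\end{corollary}

\paragraph{An Obstruction at Every Depth}
Depth alone does not guarantee memorization. The following statement applies to a nonempty open set of single-head transformers. Unlike the invertibility result of \citet{wang}, it places no bound on the prompt norm.

\begin{proposition}\label{prop:monotone}
Let $h=1$, with any depth. Suppose that in each layer $\|W_1\|\|W_2\|<1$ and $K^\top QOV$ has positive definite symmetric part. For $x\ne x'$, no prompt gives the inputs $[x,x']$ and $[x',x]$ the same output.
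\end{proposition}

Both statements are proved in Appendix~\ref{app:ext}.

\section{Conclusions}
For multi-head transformers, the shared-token obstruction of \citet{wang} survives one additional layer for all weights. With a third layer, random networks with enough heads memorize every admissible dataset. They do so with asymptotically almost the fewest parameters that any tuning method could use.

\paragraph{Limitations}
Theorem~\ref{thm:three} is an existence result and does not show that gradient descent finds the prompt. It uses real arithmetic and prompts of very large norm, so it relies on the absence of layer normalization. Its constants are large and grow exponentially with $L$. The proof uses only Lemma~\ref{lem:random} and generic rank conditions, but we have not tested these on trained weights. The two-layer case with a single full-rank head is not settled here.

\appendix
\section{Proof of Lemmas and Theorems}

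\subsection{Proof of Lemma~\ref{lem:random}}
We use two facts about a matrix $\Xi$ with independent standard Gaussian entries.

First, suppose $\Xi$ is $k\times N$ with $k\le N$. Its singular values lie within $\sqrt k+\lambda$ of $\sqrt N$, except with probability $2\exp(-\lambda^2/2)$ \citep{ds}.

Second, suppose $\Xi$ has at most $u$ rows. Let $f$ be a fixed $\Lambda$-Lipschitz map on a subspace $U$ of dimension at most $u$, with $f(0)=0$. Then, except with probability $\exp(-u/2)$,
\begin{equation}\label{eq:gauss}
\sup_{p\in U,\ \|p\|\le1}\|\Xi f(p)\|\le4\Lambda\sqrt u.
\end{equation}
To see this, index the Gaussian process $\ip{q}{\Xi f(p)}$ by $q$ and $p$ in their unit balls. Its increments have variance at most $2\Lambda^2(\|q-q'\|^2+\|p-p'\|^2)$. By the Sudakov--Fernique inequality, its expected supremum is at most $2\sqrt2\Lambda\sqrt u$. The supremum is $\Lambda$-Lipschitz in $\Xi$, so Gaussian concentration gives \eqref{eq:gauss}. See \citet{vershynin} for both inequalities.

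The first fact gives $\|W_1^\ell\|\|W_2^\ell\|<1$, except with probability $2\exp(-d/2)$ per layer. When this holds below layer $\ell$, the map $\Phi_\ell$ is $2^{\ell-1}$-Lipschitz.

Condition on the matrices $Q_i^L$. The rows of $G_H$ are then independent $N(0,I/d)$ vectors, independent of the MLPs. By the first fact with $\lambda=\sqrt u$, the singular values of $G_H$ lie in $[3/4,5/4]$.

Now condition also on $G_H$ and on the MLPs below layer $\ell$. In an orthonormal basis of $U_H$, the projection of $W_2^\ell$ onto $U_H$ is $\sigma_\ell$ times a standard Gaussian matrix. Apply \eqref{eq:gauss} to $f(p)=\ReLU(W_1^\ell\Phi_\ell p)$. By homogeneity and $\sigma_\ell\|W_1^\ell\|\le d^{-1/2}$,
\[
\|G_H(\Phi_{\ell+1}p-\Phi_\ell p)\|\le5\cdot2^{\ell-1}\sqrt{u/d}\,\|p\|
\qquad(p\in U_H).
\]
The vector $\Gamma_H(\Phi_1p,\dots,\Phi_Lp)-G_Hp$ is a sum over $\ell<L$ of coordinate projections of these vectors. This proves the first inequality.

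For $H'\in\HH\setminus\{H\}$, the matrix $K_{H'}$ is independent of $G_H$ and the MLPs. Applying \eqref{eq:gauss} to $\sqrt d\,K_{H'}$ and $f=\Phi_{\ell(H')}$ proves the second inequality. We have used $O(L^2h^2)$ events, each failing with probability at most $2\exp(-s)$. \qed

\subsection{Proof of Lemma~\ref{lem:finger}}
Each $Z(x_a,X_a)$ is real analytic in $(z_0,v,\omega)$. It suffices to show that no two of these functions are identical.

Suppose $Z(x,X)\equiv Z(\tilde x,\tilde X)$. Replace $(v_i,\omega_i)$ by $(v_i/\lambda,\lambda\omega_i)$ and let $\lambda\to0$. The identity then holds for all maps
\[
z(x)=z_0+Sx,\qquad S=J\Big(I+\sum_iO_i^1v_i\omega_i^\top Q_i^1\Big).
\]
For such a map, with $q=Q_*z_0+Q_*Sx$,
\[
Z(x,X)=\exp\ip q{K_*z_0}\sum_{x'\in X}\exp\ip{S^\top K_*^\top q}{x'}.
\]
We can vary $K_*z_0$ freely while holding $Q_*z_0$ fixed. The two inputs must therefore have the same $q$, that is, $Q_*S(x-\tilde x)=0$ for all $v$ and $\omega$. Since $Q_*JO_i^1\ne0$, this forces $Q_i^1(x-\tilde x)=0$ for every $i$. Hence $x=\tilde x$.

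Next choose $q$ and the $v_i$ so that $\ip q{K_*JO_i^1v_i}=1$ for all $i$. This is possible because each $K_*JO_i^1$ is nonzero. For every $\omega$, some $z_0$ realizes this $q$. As $\omega$ varies,
\[
S^\top K_*^\top q=J^\top K_*^\top q+\sum_i(Q_i^1)^\top\omega_i
\]
ranges over $\R^d$. Distinct exponentials are linearly independent, so $X$ and $\tilde X$ have the same multiset of tokens. This contradicts admissibility. \qed

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:main}
We work on the event of Lemma~\ref{lem:random}. All $M_\ell$, $M_\ell^\circ$ and $\Phi_\ell$ are then homeomorphisms. Step~1 discards a further null set of weights that does not depend on the dataset. We then choose three large numbers $\beta$, $B$ and $\rho$, in this order.

\paragraph{Step 1: Choices depending only on the weights}
Almost surely, each matrix $[O_1^\ell,\dots,O_h^\ell]$ is invertible, all query matrices have full rank, and $Q_i^Le\ne0$. Also, almost surely, the hypotheses of Lemma~\ref{lem:finger} hold for each of the finitely many Jacobians $J$ of $M_1$. These Jacobians are invertible.

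Put $\Psi_\ell=M_{\ell-1}^\circ\circ\dots\circ M_2^\circ$ for $\ell\ge3$. Let $w=\Psi_L^{-1}e$, write $w=\sum_iO_i^2w_i$, and set $\bar w=O_*w_1$. The nonzero vector $w$ depends only on the MLPs. So, almost surely, $w$ and $\bar w$ are linearly independent, and $Q_H\Psi_{\ell(H)}w\ne0$ for all $H\in\HH$ with $\ell(H)\ge3$. By piecewise linearity, there are $e'\in\R^d$ and $\tau_0>0$ such that, for $0\le\tau\le\tau_0$ and these $H$,
\begin{equation}\label{eq:segment}
\Psi_L(w-\tau\bar w)=e+\tau e',\qquad Q_H\Psi_{\ell(H)}(w-\tau\bar w)\ne0.
\end{equation}
An injective positively homogeneous map takes distinct rays to distinct rays. Hence $E=\operatorname{span}(e,e')$ is a plane. Decrease $\tau_0$ until, for every $i$,
\begin{equation}\label{eq:tau}
3\cdot2^L\,\tau_0\|e'\|\,\|Q_i^L\|\|K_i^L\|\le\frac{\|Q_i^Le\|}{2h}.
\end{equation}

Let $\Pi_E$ be the orthogonal projection onto $E$. For $j\le h$, define
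\[
A_jp=\Big(\big(\Pi_E(Q_i^L)^\top K_i^Lp\big)_{i\le h},\ \big(V_i^Lp\big)_{i\ne j}\Big)\in E^h\times\R^{(h-1)s}.
\]
The plane $E$ is independent of the last attention layer. Thus $A_j$ is almost surely onto, and its kernel has dimension $s-2h\ge h$.

Choose $\mu_j\in\ker A_j$ so that the $h$ vectors $\Psi_L^{-1}\mu_j$ are linearly independent. This can be done one vector at a time, because a continuous injection cannot map $\ker A_j$ into a subspace of dimension less than $h$. Put $p_j=\Phi_L^{-1}\mu_j$, so that $\Phi_2p_j=\Psi_L^{-1}\mu_j$.

This choice does not involve $K_*$ or any query matrix below layer $L$. Almost surely, therefore, all $Q_H\Phi_{\ell(H)}p_j$ with $H\in\HH$ are nonzero, and each of the families
\[
k_j=K_*\Phi_2p_j\quad(j\le h),\qquad q_j=Q_*\Phi_2p_j\quad(j\le h)
\]
is linearly independent in $\R^s$. Since $s>h$, we can choose $\hat q$ outside the span of the $q_j$ with $\ip{\hat q}{k_j}<0$ for all $j$. Then choose a unit vector $\kappa$ with $\ip{\hat q}\kappa<0$ and $\ip{q_j}\kappa>0$ for all $j$.

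By continuity, there is $\varepsilon>0$ such that $\|\Phi_Lp-\mu_j\|\le\varepsilon$ and $\|q-\hat q\|\le\varepsilon$ imply
\begin{equation}\label{eq:signs}
\ip q\kappa<0,\quad \ip q{K_*\Phi_2p}<0,\quad \ip{Q_*\Phi_2p}\kappa>0,\quad
Q_H\Phi_{\ell(H)}p\ne0\ \ (H\in\HH).
\end{equation}
By compactness, these conditions hold with uniform margins. Fix $\varepsilon_1>0$ with $\varepsilon_1\sqrt h\,\|A_j^+\|\le\varepsilon/2$ for all $j$.

Finally, choose $\xi\in\R^d$ with
\[
\|Q_*M_1^\circ\xi-\hat q\|<\varepsilon/2,\qquad \ip{Q_*M_1^\circ\xi}{K_*M_1^\circ\xi}<0.
\]
Such vectors form a nonempty open set. We may therefore also require that no nonzero row of $W_1^1$ is orthogonal to $\xi$, and that $Q_i^2M_1^\circ\xi\ne0$ for all $i$.

\paragraph{Step 2: The intended computation}
Fix an admissible dataset. Consider
\[
\psi(x)=c+\sum_iO_i^1v_i\tanh\ip{\omega_i}{Q_i^1x},\qquad c=\sum_iO_i^1c_i.
\]
Take $(c,v,\omega)$ close enough to $(\beta\xi,0,0)$ that $\psi$ is a contraction and $\|\psi-\beta\xi\|\le1$ everywhere. Put $T_1=\mathrm{id}$ and $T_2=M_1\circ(\mathrm{id}+\psi)$.

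For input tokens $x$, we have $T_2x=\beta M_1^\circ\xi+O(1)$ as $\beta\to\infty$. Fix $\beta$ large enough that the following hold for every token $x$ of every input $X$:
\begin{itemize}
\item the points $x+\psi(x)$ all lie in one affine piece of $M_1$;
\item $\|Q_*T_2x/\beta-\hat q\|\le\varepsilon$, and $Q_i^2T_2x\ne0$ for all $i$;
\item $Z(x,X):=\sum_{x'\in X}\exp\ip{Q_*T_2x}{K_*T_2x'}\le\tau_0$.
\end{itemize}
The last condition is available because every exponent tends to $-\infty$.

On input tokens, $T_2$ now has the form in Lemma~\ref{lem:finger}, with $(z_0,v,\omega)$ ranging over an open set. Fix $(c,v,\omega)$ so that the numbers $Z(x_a,X_a)$ are distinct. Let $\tau(x,X)=Z(x,X)/(1+Z(x,X))$. The vectors
\[
\hat z_a=e+\tau(x_a,X_a)\,e'
\]
then lie on distinct rays of $E$.

We define an \emph{ideal state} for each token at the entrance of each layer. For a prompt token $p$ it is $T_\ell p$, where
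\[
T_3p=M_2\big(T_2p+B(w-\bar w)\big),\qquad T_{\ell+1}=M_\ell\circ T_\ell\quad(3\le\ell<L).
\]
Each $T_\ell$ is a homeomorphism. For fixed $B$, the difference $T_\ell-\Phi_\ell$ is bounded on $\R^d$.

For an input token $x\in X$, the ideal states are $x^1=x$, $x^2=T_2x$,
\begin{equation}\label{eq:ideal}
x^3=M_2\Big(x^2+B(w-\bar w)+O_*\,
\frac{Bw_1+\sum_{x'\in X}\exp\ip{Q_*x^2}{K_*T_2x'}\,V_*T_2x'}{1+Z(x,X)}\Big),
\end{equation}
and $x^{\ell+1}=M_\ell(x^\ell)$ for $3\le\ell<L$. The argument of $M_2$ in \eqref{eq:ideal} is $B(w-\tau(x,X)\bar w)+O(1)$ as $B\to\infty$. Hence, for $\ell\ge3$,
\[
x^\ell=B\,\Psi_\ell\big(w-\tau(x,X)\bar w\big)+O(1).
\]
For large $B$, every input token therefore has a nonzero ideal query in every head of $\HH$. This follows from admissibility in layer~1, from the choice of $\beta$ in layer~2, and from \eqref{eq:segment} afterwards.

Let $z_a$ be the ideal state of the last token of $X_a$ entering layer $L$. Then $\|z_a-B\hat z_a\|\le C_1$, with $C_1$ independent of $B$. Step~6 imposes two more lower bounds on $B$, neither involving $\rho$. Fix $B$ satisfying all of them.

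From now on $\rho\to\infty$ and $R=\rho^2$. Implicit constants may depend on everything fixed so far. The number of prompt tokens does not depend on $\rho$.

\paragraph{Step 3: Control tokens}
Split the coordinates of $\R^s$ into $b=\lfloor1/(36\eta^2)\rfloor$ nonempty blocks of size at most $\lceil s/b\rceil$. Note that $1\le b\le h$ and $b\ge h/C$. Let $\mathcal N$ be the union of $\frac12$-nets of the unit spheres of these blocks. We can take $|\mathcal N|\le b\,5^{\lceil s/b\rceil}$. Every $q\in\R^s$ has a block of norm at least $\|q\|/\sqrt b$, so
\begin{equation}\label{eq:net}
\max_{\nu\in\mathcal N}\ip\nu q\ge\frac{7\|q\|}{8\sqrt b}\ge5\eta\|q\|.
\end{equation}

Give each head $H\in\HH$ a list $\mathcal L_H$ of key--value pairs:
\begin{itemize}
\item $(\omega_i,c_i+v_i)$ and $(-\omega_i,c_i-v_i)$ for head $i$ of layer~1;
\item $(0,Bw_i)$ for head $i\ge2$ of layer~2;
\item $(0,0)$ for each head in layers $3,\dots,L-1$.
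\end{itemize}
For each $H$, each $(k,v)\in\mathcal L_H$ and each $\nu\in\mathcal N$, we create a control token $p\in U_H$. We require $\Gamma_H(T_1p,\dots,T_Lp)$ to have the following entries:
\begin{itemize}
\item[(a)] key $R\nu+k$ and value $v$ in head $H$;
\item[(b)] query $R\kappa/h$, key $R\kappa/h$ and value $0$ in the reading head;
\item[(c)] all entries equal to $R/h$;
\item[(d)] all entries equal to $-R/h$.
\end{itemize}
We add one more control token, the \emph{amplifier}. It uses an arbitrary $H$, with key and value $0$ there. In the reading head it has key $0$ and value $Bw_1$. Its other entries are as above.

These tokens exist for large $\rho$. Each prescribed vector $\zeta$ has norm at most $1.2R$, because $(hL+2)/h^2\le1/4$. Consider the continuous map
\begin{equation}\label{eq:brouwer}
p\longmapsto G_H^+\big(\zeta-\Gamma_H(T_1p,\dots,T_Lp)+G_Hp\big)
\end{equation}
on the closed ball of radius $3R$ in $U_H$. By Lemma~\ref{lem:random}, its values lie in $U_H$ and have norm at most
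\[
\tfrac43\big(1.2R+3\eta R+O(1)\big)\le3R.
\]
Brouwer's theorem gives a fixed point. Applying $G_H$ shows that it meets the requirement. Moreover,
\begin{equation}\label{eq:small}
\|T_\ell p\|\le3\cdot2^LR,\qquad
\|K_{H'}T_{\ell(H')}p\|\le4\eta R\quad(H'\in\HH\setminus\{H\}).
\end{equation}
Since $hb\le d$ and $s/h\ge3$, the number of control tokens is at most $2hL|\mathcal N|+1\le d\exp(Cs/h)$, after enlarging $C$.

\paragraph{Step 4: Memory tokens}
We assign each pair $(a,i)$ of an example and a last-layer head to one token. Divide the examples into batches of size at most $h-1$. The $j$th example in a batch gets its own token, which serves it in all heads except $j$. One extra token per batch serves the $j$th example in head $j$, for each $j$. There are $n+\lceil n/(h-1)\rceil$ tokens. Each serves at most one example per head. Each also omits a designated head $j$, where $j=h$ for the extra tokens.

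Let $\theta^*=(M_L^{-1}y_a)_{a\le n}$, and let $\theta=(\theta_a)$ range over the closed unit ball around $\theta^*$ in $\R^{nd}$. Define $v_{a,i}\in\R^s$ by
\[
\sum_iO_i^Lv_{a,i}=\theta_a-z_a.
\]
For a token that omits head $j$, put
\[
p=T_L^{-1}\Big(\rho\mu_j+A_j^+\big((\rho\varepsilon_1f_i)_{i\le h},\ (v'_i)_{i\ne j}\big)\Big).
\]
Here $(f_i,v_i')=(\hat z_a/\|\hat z_a\|,\,v_{a,i})$ if the token serves $(a,i)$, and $(f_i,v_i')=(0,0)$ if it serves no example in head $i$.

For large $\rho$, both $T_Lp/\rho$ and $\Phi_L(p/\rho)$ are within $\varepsilon$ of $\mu_j$. So \eqref{eq:signs} applies to $p/\rho$, and
\[
T_\ell p=\rho\,\Phi_\ell(p/\rho)+O(1)=O(\rho).
\]
Let $P(\theta)$ consist of the control tokens followed by the memory tokens. It has the claimed length and is continuous in $\theta$. All estimates below are uniform in $\theta$.

\paragraph{Step 5: The network follows the ideal states}
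Call an error \emph{negligible} if it is $O(\exp(-c_0\rho))$ for some $c_0>0$. On a fixed number of tokens of norm $O(R)$, a layer has Lipschitz constant $O(R^2)$. Negligible errors therefore stay negligible through $L$ layers. It suffices to show that each layer below $L$, applied to the ideal states, returns the next ideal states with negligible error.

\emph{A head $H\in\HH$.} Every query $q$ has norm bounded away from zero. For input tokens this is Step~2, for control tokens it is (c), and for memory tokens it is \eqref{eq:signs}. By \eqref{eq:net}, some token with key $R\nu+k$ has logit at least $(5\eta R-O(1))\|q\|$. All keys outside this family have norm at most $4\eta R$, by \eqref{eq:small} and $\rho=o(R)$. Their total contribution is negligible.

Within the family, the softmax weights factor as $\exp(R\ip\nu q)\exp\ip kq$. The sum over $\nu$ cancels, and the head returns
\[
\frac{\sum_{(k,v)\in\mathcal L_H}\exp\ip kq\,v}{\sum_{(k,v)\in\mathcal L_H}\exp\ip kq}
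\]
up to negligible error. Thus the heads of $\HH$ add $\psi$ in layer~1, add $B(w-\bar w)$ in layer~2, and add zero afterwards.

\emph{The reading head.} Every control token except the amplifier has key $R\kappa/h$ and value zero. There are three kinds of queries.
\begin{itemize}
\item A control token gives these tokens logit $R^2/h^2$, and gives all others logit $O(R\rho)$. Its output is negligible.
\item A memory token gives them a positive logit of order $R\rho$, by \eqref{eq:signs}, and gives all others logit $O(\rho^2)$. Its output is negligible.
\item An input token gives them a negative logit of order $R$. It gives each memory token a negative logit of order $\rho$. Both claims follow from \eqref{eq:signs}. Only the input tokens and the amplifier remain, and the amplifier has logit zero. The output is the fraction in \eqref{eq:ideal}, up to negligible error.
\end{itemize}
This verifies the ideal states up to the entrance of layer $L$.

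\paragraph{Step 6: The last layer}
Fix an example $a$ and a head $i$. By (d) and \eqref{eq:small}, the logit of a control token against the query $Q_i^Lz_a$ is at most
\[
BR\Big(-\frac{\|Q_i^Le\|}{h}+3\cdot2^L\,\|Q_i^L\|\|K_i^L\|\big(\tau_0\|e'\|+C_1/B\big)\Big).
\]
By \eqref{eq:tau}, the bracket is negative for large $B$. The logits of input tokens are bounded as $\rho\to\infty$.

Since $\hat z_a\in E$, the logit of a memory token is within $C_2\rho$ of $B\rho\varepsilon_1\ip{\hat z_a}{f_i}$. Here
\[
C_2=C_1\max_i\big(\|Q_i^L\|\|K_i^L\|\big)\max_j\big(\|\mu_j\|+\varepsilon\big)
\]
is independent of $B$. For the token serving $(a,i)$, we have $\ip{\hat z_a}{f_i}=\|\hat z_a\|$. The $\hat z_a$ are nonzero and lie on distinct rays. So there is $\gamma>0$, independent of $B$ and at most $\min_a\|\hat z_a\|$, such that every other memory token has $\ip{\hat z_a}{f_i}\le\|\hat z_a\|-\gamma$.

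Require $B\varepsilon_1\gamma\ge2C_2+1$. The token serving $(a,i)$ then has logit at least $\rho$, and it exceeds every other memory token by at least $\rho$. Head $i$ therefore returns $v_{a,i}$ with negligible error.

Let $F(\theta)\in\R^{nd}$ collect the true last-token vectors entering $M_L$ under the prompt $P(\theta)$. We have shown that
\[
F(\theta)_a=z_a+\sum_iO_i^Lv_{a,i}+o(1)=\theta_a+o(1),
\]
uniformly in $\theta$. Fix $\rho$ so large that $\|F(\theta)-\theta\|\le1$ on the ball. The continuous map $\theta\mapsto\theta^*+\theta-F(\theta)$ sends the ball to itself. At a Brouwer fixed point, $F(\theta)=\theta^*$. Hence $g_{P(\theta)}(X_a)=y_a$ for all $a$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
Since $h\ge2$ and $hs=d$, there are nonzero vectors
\[
f\in\ker K_1^1,\qquad f'\in\bigcap_{i\ge2}\ker K_i^1.
\]
Rescale $f'$ so that the sixteen points $jf+j'f'$, for $0\le j,j'\le3$, are distinct. Let $(\chi_0,\chi_1,\chi_2,\chi_3)=(1,-1,-1,1)$. Then $\sum_j\chi_j=\sum_jj\chi_j=0$.

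For $k\le t$, choose a base point $c_k$ and form two blocks of eight tokens each:
\[
B_k^{\pm}=\{c_k+jf+j'f':\ \chi_j\chi_{j'}=\pm1\}.
\]
Order each block arbitrarily. The inputs are
\[
X_\epsilon=[B_1^{\epsilon_1},\dots,B_t^{\epsilon_t},x_0],\qquad\epsilon\in\{\pm1\}^t.
\]
For generic $c_k$ and $x_0$, all $16t+1$ tokens are distinct, so the inputs have distinct multisets. They also satisfy Definition~\ref{def:adm}(ii) if the $Q_i^1$ are nonzero.

\paragraph{The first layer cannot distinguish the two versions of a block}
Fix a first-layer head $i$ and any query $q\in\R^s$. A token $x$ contributes
\[
\exp\ip q{K_i^1x}\,(V_i^1x,\,1)
\]
to the numerator and denominator in \eqref{eq:att}. This expression is affine along $f$ if $i=1$, and affine along $f'$ if $i\ge2$. Its sum over the grid with signs $\chi_j\chi_{j'}$ is therefore zero. So $B_k^+$ and $B_k^-$ contribute equally, for every head and every query.

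Now fix any prompt. After the first layer, the states of the prompt tokens do not depend on $\epsilon$. Neither does the state $z$ of the last token. The states in block $k$ depend only on $\epsilon_k$. This also holds with a causal mask, because a token sees every other block either completely or not at all.

\paragraph{The second layer is additive over blocks}
The last token makes the same second-layer queries for all $\epsilon$. The numerator and denominator of head $i$ thus have the form
\[
(N_{i,\epsilon},Z_{i,\epsilon})=\alpha_{i,0}+\sum_{k=1}^t\epsilon_k\alpha_{i,k},
\qquad\alpha_{i,k}\in\R^{s+1},
\]
with $Z_{i,\epsilon}>0$. The output is
\begin{equation}\label{eq:two}
g_P(X_\epsilon)=M_2\Big(z+\sum_iO_i^2N_{i,\epsilon}/Z_{i,\epsilon}\Big).
\end{equation}
The prompt enters only through $z$ and the $\alpha_{i,k}$. These are $d+(t+1)h(s+1)=D$ real numbers.

On the set where all $Z_{i,\epsilon}$ are positive, \eqref{eq:two} is a semialgebraic function of these numbers. The image of a semialgebraic set under a semialgebraic map, and the closure of that image, are semialgebraic of no greater dimension \citep[Sections~2.2 and~2.8]{bcr}. This proves part~1.

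For part~2, recall that $N$ real polynomials of degree at most $\Delta\ge1$ in $D$ variables have at most $(O(\Delta N))^D$ sign vectors, zeros included \citep{warren,pollack}. After multiplication by the positive number $\prod_iZ_{i,\epsilon}$, each of the $nr$ ReLU preactivations in \eqref{eq:two} is a polynomial of degree at most $h+1$. Once their signs are fixed, the same is true of the $n$ classifier scores. Prompts therefore produce at most $(C_0hnr)^{2D}$ binary labelings.

By Hoeffding's inequality, a fixed labeling has accuracy above $\frac12+\lambda$ on random labels with probability at most $\exp(-2n\lambda^2)$. A union bound with $\lambda^2=2D\log(C_0hnr)/n$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:causal} and Proposition~\ref{prop:monotone}}\label{app:ext}

\begin{proof}[Proof of Corollary~\ref{cor:causal}]
Add to the event of Lemma~\ref{lem:random} the condition that all attention matrices have norm at most $3$ before rescaling. This only changes $C$. Steps~1, 2 and~4 are unchanged, except that the sums for an input token run over the input tokens it can see. The last token still sees the whole input.

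The control tokens come first, so their states do not depend on the later tokens. Choose them one at a time. In Step~3, replace $T_\ell p$ by the true state $p^\ell$ of the new token given its predecessors. This state is continuous in $p$.

The attention update of a token has norm at most $9\delta h$ times the largest visible state. Suppose the new token and its predecessors have norm at most $3R$. Induction over the layers gives, for $\delta\le1/h$,
\[
\|p^\ell-\Phi_\ell p\|\le C(L)\,\delta hR+O(1).
\]
For $\delta\le\delta_0(h,L)$, the map \eqref{eq:brouwer} therefore still preserves its ball, and \eqref{eq:small} still holds.

Use these true states as the ideal states of the control tokens. Memory and input tokens see all control tokens, so Steps~5 and~6 apply to them as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
By permutation equivariance, it suffices to show that each layer keeps distinct tokens of one sequence $X$ distinct. Put $A=K^\top Q$ and $\varphi(q)=\log\sum_{\tilde x\in X}\exp\ip q{\tilde x}$. Then $\varphi$ is convex, and $\Att(x,X)=OV\nabla\varphi(Ax)$.

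Suppose $x$ and $x'$ have the same output. Let $\Delta=\nabla\varphi(Ax)-\nabla\varphi(Ax')$. The MLP is injective, so $x-x'=-OV\Delta$. Convexity gives
\[
0\le\ip\Delta{A(x-x')}=-\ip\Delta{AOV\Delta}.
\]
Positive definiteness forces $\Delta=0$, and hence $x=x'$.
\end{proof}

\end{document}
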